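# Benign, Tempered, or Worse than Chance: The Possible Noise Profiles of Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The *noise profile* of a binary classifier is its limiting clean test error when each training label is flipped independently with probability $p<1/2$. Mallinar et al. (2022) used noise profiles to sort interpolating methods into three regimes, the worst of which is random guessing. They observed profiles close to a line of slope one and left the explanation open.

We determine which profiles can occur for one fixed kernel on one fixed distribution. For the hard-margin support vector machine without intercept, they are exactly the pointwise limits of continuous functions $(0,\frac12)\to[0,1]$. In particular, the error can tend to zero on clean labels and to one at every noise level in $(0,\frac12)$. For ridgeless kernel regression that is consistent on clean labels, they are exactly the pointwise limits of mixtures of error curves of weighted votes, with negative weights allowed. The profile $1-p$ occurs. It is the largest possible at $p=\frac13,\frac14,\dots$ and, by a recent inequality for Bernoulli sums, at every $p\le 3/10$.

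Our kernels are built for the given profile. They are smooth, and the inputs are uniform on a Cantor set of positive length. Each kernel works for every continuous $\pm1$ target, and regression with it is benign under any fixed positive ridge. The same profiles occur for the Gaussian kernel on compactly supported distributions in infinite dimension, and for continuous kernels with eigenvalues $\lambda_i\sim i^{-\alpha}$, for any $\alpha>1$.

## 1 Introduction

A method that fits noisy labels exactly need not predict badly. The taxonomy of Mallinar et al. (2022) describes the outcomes as the sample size $n$ grows. For binary classification, overfitting is *benign* if the clean test error tends to $0$, *catastrophic* if it tends to $1/2$, and *tempered* if it tends to something in between. Plotting this limit against the flip probability $p$ gives the method's *noise profile*.

The profiles of the interpolating networks in that study are close to the line $p\mapsto p$. This is also the profile of the nearest-neighbor rule, and it is the shape predicted by the feature calibration conjecture of Nakkiran and Bansal (2020). Mallinar et al. point out that many other shapes are conceivable.

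Some shapes nevertheless look implausible. Suppose that the kernel is fixed, that its reproducing kernel Hilbert space (RKHS) contains the target, and that the interpolant learns the target perfectly from clean labels. Random flips carry no information about a wrong answer. One would expect more noise to produce more errors, and no amount of it to make the classifier worse than a coin.

Both expectations are false. There is a smooth kernel on the real line, and a bounded input density, for which ridgeless regression has limiting error $0$ on clean labels and limiting error $99\%$ when $1\%$ of the labels are flipped. No rule that is linear in the labels and consistent on clean data can exceed $99\%$ at this noise level. The maximum-margin classifier can reach $100\%$.

### 1.1 Summary of Contributions

Section 2 defines two classes of curves on $(0,\frac12)$. Section 3 states three theorems, which are proved in the appendices without any Gaussian universality assumption.

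- **All possible profiles (Theorem 1).** Every profile that any learning procedure can have on $(0,\frac12)$ is the profile of a hard-margin support vector machine (SVM) with a fixed smooth kernel. Every profile of a linear rule that is consistent on clean labels is the profile of ridgeless kernel regression (KR) with a fixed smooth kernel. The limits hold along all $n$, and one kernel serves all noise levels.
- **The largest error of KR (Theorem 2).** At each $p$, we identify the supremum of the possible KR profiles with an extremal probability for weighted Bernoulli sums. We also show that the noise levels at which KR is benign form an initial interval, which can fail for the SVM.
- **Gaussian kernels and powerlaw spectra (Theorem 3).** No profile is lost by requiring the Gaussian kernel, provided the inputs may be infinite-dimensional. Among continuous kernels, none is lost by prescribing a powerlaw spectral tail.

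### 1.2 Relation to Prior Work

Earlier results on classification profiles treat one method at a time. The nearest-neighbor rule (Cover and Hart, 1967) and the shortest interpolating program (Manoj and Srebro, 2023) have clean error $p$ under random flips. Kornowski et al. (2023) and Harel et al. (2024) prove tempered bounds for certain neural networks. Closest to our question, Barzilai et al. (2025) show that Nadaraya–Watson interpolation passes through three behaviors as its exponent varies. In their catastrophic case the error stays above a positive constant as $p\to0$. We know of no earlier characterization of the profiles that a family of interpolating kernel methods can attain.

For kernels, most work concerns squared error. Rakhlin and Zhai (2019), Beaglehole et al. (2023) and Haas et al. (2023) prove inconsistency in fixed dimension. Haas et al. also obtain benign overfitting with kernels that change with $n$. Zhou et al. (2024), Cheng et al. (2024) and Barzilai and Shamir (2024) refine the spectral trichotomy of Mallinar et al., and Medvedev et al. (2024) study the Gaussian kernel. A large squared error, even an infinite one, does not imply that the predicted sign is usually wrong.

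Severe classification failures are known in other settings. Long and Servedio (2010) show that random flips can reduce convex potential minimization over a restricted linear class to chance accuracy. Kowalczyk and Chapelle (2005) analyze worse-than-chance prediction on specially structured finite datasets. Zhu and Srebro (2025), building on Grünwald and Langford (2007), obtain limiting errors above $1/2$ for under-regularized description-length rules on specially built countable classes. In our examples the problem is convex, the target lies in the RKHS, and the failure persists for i.i.d. samples of unbounded size. Our results also separate the SVM from KR, although the two coincide for sufficiently high-dimensional independent features (Ardeshir et al., 2021).

We borrow two ideas in the construction. Widely separated weights turn least squares into a lexicographic problem, as in layered least squares (Vavasis and Ye, 1996) and flat limits of kernels (Driscoll and Fornberg, 2002). Giving each training point a private feature turns a hard margin into a squared hinge loss, a standard fact about soft margins (Cortes and Vapnik, 1995).

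The Bernoulli inequality in Theorem 2 belongs to the Manickam–Miklós–Singhi problem; see Milojević and Sudakov (2026) and Fan and Chen (2026). We claim no new result on that problem.

## 2 Two Classes of Noise Profiles

### 2.1 Definitions

Let $\mu$ be an atomless probability measure on a compact metric space $\mathcal X$. A *target* is a continuous function $f^*:\mathcal X\to\{\pm1\}$. Thus the two classes are at positive distance, or one is empty, as in the constant-target experiment of Mallinar et al.

The test input $x_0$ and training inputs $x_1,\dots,x_n$ are i.i.d. from $\mu$. The labels are $y_i=\xi_if^*(x_i)$, where the signs $\xi_i$ are i.i.d., independent of the inputs, and $\Pr(\xi_i=-1)=p$.

Let $\ell(t)$ equal $1$, $\frac12$ or $0$ according as $t<0$, $t=0$ or $t>0$. For a learning procedure that is not told $p$, define
$$
\mathcal R_n(p)=\mathbb E\,\ell\big(f^*(x_0)\hat f_n(x_0)\big),\qquad 
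\mathcal P(p)=\lim_{n\to\infty}\mathcal R_n(p),\qquad 0\le p<\tfrac12 .
$$
We call $\mathcal P$ the *noise profile* when these limits exist. The error on noisy test labels tends to $p+(1-2p)\mathcal P(p)$, so it exceeds $1/2$ exactly when $\mathcal P(p)$ does.

For a kernel $K$ with RKHS $\mathcal H$, the two interpolating methods are
$$
\begin{aligned}
\text{KR:}\quad&\min\|f\|_{\mathcal H}\quad\text{subject to } y_if(x_i)=1\ \text{ for all } i,\\
\text{SVM:}\quad&\min\|f\|_{\mathcal H}\quad\text{subject to } y_if(x_i)\ge1\ \text{ for all } i.
\end{aligned}
$$
KR with ridge $\delta>0$ minimizes $\sum_i(f(x_i)-y_i)^2+\delta\|f\|_{\mathcal H}^2$.

A *linear rule* is a procedure of the form $\hat f_n(x_0)=\sum_i a_i(x_0,\dots,x_n)\,y_i$. This includes KR with any ridge, even if the kernel changes with $n$.

### 2.2 The Two Classes

Let $\mathcal B$ be the set of pointwise limits of sequences of continuous functions $(0,\frac12)\to[0,1]$. These are the $[0,1]$-valued functions of Baire class one.

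For $w\in\mathbb R^N$ with $\sum_rw_r=1$, define the *vote curve*
$$
V_w(p)=\mathbb E\,\ell\Big(\sum_{r=1}^Nw_r\xi_r\Big).
$$
This is the error of a weighted vote among $N$ noisy copies of the correct label. Let $\mathcal V$ be the set of pointwise limits on $(0,\frac12)$ of sequences of finite convex combinations of vote curves.

Here are three members of $\mathcal V$.

- The vote $w=(1)$ gives the line $p$.
- Let $w=(-k,1,\dots,1)$, with $k+1$ ones. Then $k^{-1}\sum_rw_r\xi_r\to-\xi_1+1-2p$ as $k\to\infty$. For $0<p<\frac12$ this is negative exactly when $\xi_1=1$. Hence $1-p\in\mathcal V$.
- Put weight $-a<0$ on one voter and spread weight $1+a$ evenly over $k\to\infty$ others. Define $p_0$ by $1-2p_0=a/(1+a)$. The limiting curve is $0$ below $p_0$ and $1-p$ above it. At $p_0$ it equals $(1-p_0)/2$, by the central limit theorem.

## 3 Noise Profiles of Kernel Interpolation

Fix a symmetric Cantor set $X\subset[0,1]$ of Lebesgue measure $1/2$, obtained by repeatedly removing open middle intervals. Let $\mu_X$ be the uniform distribution on $X$.

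**Theorem 1 (All possible profiles).**

**(a)** *For every $F\in\mathcal B$ there is a kernel for which the SVM on $\mu_X$ has profile $F$ on $(0,\frac12)$, for every target. Conversely, the profile of any learning procedure on any distribution, restricted to $(0,\frac12)$, belongs to $\mathcal B$.*

**(b)** *For every $F\in\mathcal V$ there is a kernel for which KR on $\mu_X$ has profile $F$ on $(0,\frac12)$, for every target. Conversely, if a linear rule on any distribution has a profile with $\mathcal P(0)=0$, then its restriction to $(0,\frac12)$ belongs to $\mathcal V$.*

**(c)** *The kernels in (a) and (b) can be taken $C^\infty$ on $\mathbb R\times\mathbb R$ and strictly positive definite on $X$, with every target in the RKHS. For these kernels both interpolating methods have $\mathcal P(0)=0$, and KR with any fixed ridge $\delta>0$ has profile identically $0$.*

The converse statements are elementary. The content of the theorem is that using a single smooth kernel for all $n$ imposes no further constraint.

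To measure how bad KR can be, define for $0<r<\frac12$
$$
\gamma(r)=\inf_{N\ge1,\ u\in\mathbb R^N}\Pr\Big(\sum_{i=1}^Nu_i(B_i-r)\ge0\Big),\qquad B_i\ \text{i.i.d. Bernoulli}(r).
$$

**Theorem 2 (The largest error of a linear rule).**

**(a)** *Let $0\le p<q<\frac12$ and $r=(q-p)/(1-2p)$. Every linear rule satisfies, for every $n$,*
$$
\gamma(r)\,\mathcal R_n(p)\ \le\ \mathcal R_n(q)\ \le\ 1-\gamma(r)\big(1-\mathcal R_n(p)\big).
$$

**(b)** *For each $p\in(0,\frac12)$, we have $\sup_{F\in\mathcal V}F(p)=1-\gamma(p)$.*

**(c)** *We have $r/6\le\gamma(r)\le r$, and $\gamma(r)=r$ for $r=\frac13,\frac14,\dots$*

Corollary 1.2 of the recent preprint arXiv:2612.40513 states that $\Pr(\sum_iu_i(B_i-r)\ge0)\ge r$ for all real $u_i$ and all $r\le3/10$. With that result, $\gamma(r)=r$ throughout $(0,3/10]$, so the single profile $1-p$ is extremal on that whole interval. None of our three theorems depends on the preprint.

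**Theorem 3 (Gaussian kernels and powerlaw spectra).** *Consider the SVM with $F\in\mathcal B$, or KR with $F\in\mathcal V$. In each of the following settings the method has profile $F$ on $(0,\frac12)$ and $\mathcal P(0)=0$, for every target.*

**(a)** *The Gaussian kernel $e^{-\|z-z'\|^2}$, with a suitable compactly supported input distribution on $\ell^2$.*

**(b)** *For any given $\alpha>1$, the distribution $\mu_X$, with a suitable continuous kernel on $X$ whose eigenvalues satisfy $i^\alpha\lambda_i\to1$.*

These theorems have several consequences for the taxonomy.

- **Classification needs a fourth regime.** The limiting error can exceed $1/2$ at every $p\in(0,\frac12)$. It can equal $1-p$ for KR and $1$ for the SVM, although both are consistent at $p=0$.
- **More noise can help.** The KR profile $1-p$ is strictly decreasing, and the SVM can have profile $\sin^2(1/p)$.
- **The regime can depend on the noise level.** KR can jump from benign to worse than chance at any prescribed $p_0$.
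- **The two methods obey different constraints.** By Theorem 2, a linear rule that is benign at $q$ is benign at all $p<q$. The SVM can be benign exactly at the irrational $p\in(0,\frac12)$, since Thomae's function belongs to $\mathcal B$.
- **Slope one needs further assumptions.** It does not follow from smoothness and learnability of the target, or from a powerlaw spectral tail. Nakkiran and Bansal state feature calibration for "natural" distributions. That restriction cannot be removed, even for the Gaussian kernel, if Hilbert space inputs are allowed.

**Outline of the construction.** We divide $X$ into a tree of cells. Each cell contains a few small *sites*, where fitting a residual is much more expensive than elsewhere in the cell. The labels in the sites therefore determine the coefficients of the cell's shared features, and these determine the prediction on its unsampled parts. For KR this implements any weighted vote. For the SVM, the inequality constraints produce nonlinear functions of the local label frequency, and these span a dense subspace of the continuous functions.

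A cell serves a given test point only for a finite range of $n$, after which a smaller cell takes over. We stagger the cell sizes so that the fraction of test points near such a handover tends to zero. This gives convergence along all $n$.

## 4 Limitations

Our kernels and distributions are designed for the profile. The smooth examples have Cantor support, and the Gaussian examples have infinite input dimension. We do not determine the possible profiles of the Gaussian or Laplace kernel in a fixed finite dimension, and we do not explain the slope-one profiles of trained networks.

The construction gives no useful bound on the sample size at which the limit becomes visible. We treat binary labels, symmetric noise and the SVM without intercept. Theorem 3(b) concerns classification with specific eigenfunctions, so it does not contradict the squared-error formula that Mallinar et al. derive under Gaussian universality.

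## 5 Conclusion

With a fixed smooth kernel, the hard-margin SVM can reproduce on $(0,\frac12)$ the noise profile of any learning procedure. Ridgeless regression can reproduce that of any linear rule that is consistent on clean labels. Both can turn an arbitrarily small amount of random noise into predictions that are almost always wrong. A general theory of tempered classification must therefore use properties of the kernel and the data beyond those considered here.

## Appendix A. Proof of Theorem 1: All Possible Profiles

Write $\mu=\mu_X$. We identify $(X,\mu)$ with $\{0,1\}^{\mathbb N}$ under fair coin tossing. A *cylinder* of depth $d$ is obtained by fixing the first $d$ digits. It has mass $2^{-d}$ and is itself a copy of $X$. A finite union of cylinders can be split into $2^e$ such unions of equal mass, for any $e$. Every target is constant on all sufficiently deep cylinders.

Fix one of the two methods and a function $F$ in the corresponding class. We construct local problems that have error close to $F$ (A.1), arrange them in a tree (A.2), and build a kernel whose interpolant solves them (A.3). We then complete the three clauses (A.4).

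### A.1 Local problems

A *template* consists of the following data.

- A partition of $X$ into an ordered list of *sites* and *output regions* $O_1,\dots,O_T$. There are finitely many parts, each a nonempty finite union of cylinders, and the output regions have equal mass.
- A marking of each site as *ranked* or *pooled*.
- A finite-dimensional space $W$ of locally constant functions. It contains the constants, and its members are constant on each output region.

Given distinct labeled points and $g\in W$, define the residual at $x_i$ by
$$
\operatorname{res}_i(g)=|1-y_ig(x_i)|\ \text{ for KR},\qquad \operatorname{res}_i(g)=(1-y_ig(x_i))_+\ \text{ for the SVM}.
$$
Form a list by visiting the sites in order. A ranked site contributes the residuals of its points, from left to right. A pooled site contributes one number, the Euclidean norm of its residuals. Points in output regions contribute nothing.

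The *local problem* is to minimize this list lexicographically over $g\in W$. If minimizers exist and all have the same value on $O_\tau$, call that value $Z_\tau$. Otherwise set $Z_\tau=0$.

**Lemma 1.** *There are templates $\mathcal T_k$ and positive integers $m_k$, for $k\ge0$, such that the sites of $\mathcal T_k$ have total mass at most $2^{-k-1}$ and the following holds. Fix $p\in(0,\frac12)$ and $s\in\{\pm1\}$. Apply $\mathcal T_k$ to $m$ i.i.d. points from $\mu$ with labels $s\xi_i$, and choose $\tau$ uniformly and independently. Then*
$$
\sup_{m\ge m_k}\Big(\big|\Pr(sZ_\tau<0)-F(p)\big|+\Pr(Z_\tau=0)\Big)\longrightarrow0\qquad(k\to\infty).
$$

**Proof for KR.** We first remove ties. For small $\eta>0$, the vectors $w^\pm=(w\pm\eta e_1)/(1\pm\eta)$ have no vanishing signed sum, and $V_w=(V_{w^+}+V_{w^-})/2$. After approximating the mixture weights by dyadic rationals, we can therefore write $F=\lim_kF_k$ pointwise, with
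$$
F_k=\frac1T\sum_{\tau=1}^TV_{w^\tau}.
$$
Here $T$ is a power of two and the $w^\tau$ have no vanishing signed sums. Padding with zeros gives them a common length $N$. All these objects depend on $k$.

Take $N$ small disjoint cylinders $S_1,\dots,S_N$ as ranked sites, and split the rest of $X$ into $T$ output regions. Let $W$ consist of the functions
$$
g=z_r\ \text{ on }S_r,\qquad g=\sum_rw_r^\tau z_r\ \text{ on }O_\tau,\qquad z\in\mathbb R^N .
$$
This space contains the constants because $\sum_rw^\tau_r=1$.

Choose $m_k$ so that, for $m\ge m_k$, all sites are occupied with probability at least $1-2^{-k}$. On this event the unique minimizer sets $z_r$ equal to the label of the leftmost point of $S_r$. These points are selected using the inputs alone. Conditionally on the inputs, $Z_\tau$ is therefore nonzero and $\Pr(sZ_\tau<0)=F_k(p)$. ∎

**Proof for the SVM.** Choose continuous $F_k:(0,\frac12)\to[0,1]$ converging pointwise to $F$. Fix $k$ and put
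$$
T=2^k,\qquad I=[2^{-k-3},\tfrac12-2^{-k-3}],\qquad h_\tau(p)=\frac\tau T-F_k(p)\quad(1\le\tau\le T).
$$
We will make $sZ_\tau$ have the sign of $h_\tau(p)$ for most $\tau$.

*Step 1: approximation.* The functions
$$
\sigma_r(q)=\frac{2^{-r}q}{2^{-r}q+1-q},\qquad r=1,2,\dots,
$$
span a dense subspace of the continuous functions on $I\cup(1-I)$. Indeed, suppose a finite signed measure $\nu$ on this set annihilates them, and write $o(q)=q/(1-q)$. The function
$$
\omega\mapsto\int\frac{\omega\, o}{1+\omega\, o}\,d\nu
$$
is analytic near $0$ and vanishes at $\omega=2^{-r}$. Its Taylor coefficients vanish, so $\int o^j\,d\nu=0$ for all $j\ge1$. Since $o$ is positive and injective, the Weierstrass theorem gives $\nu=0$.

The intervals $I$ and $1-I$ are disjoint. We can thus choose $N$ and functions $H_\tau=\sum_{r=1}^Nc_r^\tau\sigma_r$ with
$$
|H_\tau(1-p)-h_\tau(p)|\le\frac1T,\qquad |H_\tau(p)+h_\tau(p)|\le\frac1T\qquad(p\in I).\tag{1}
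$$

*Step 2: the template.* Take small disjoint sites $S_{\rm a},S_{\rm b},S_1,\dots,S_N$, in this order. The first is ranked and the others are pooled. Each $S_r$ is a union of two disjoint cylinders $S'_r,S''_r$ with $\mu(S''_r)=2^{-r}\mu(S'_r)$. Split the rest of $X$ into $T$ output regions.

Let $A>0$ be a constant to be chosen. The space $W$ has parameters $(a,b,z_1,\dots,z_N)$. With $u=A(a-b)$, its members take the following values.

| Set | $S_{\rm a}$ | $S_{\rm b}$ | $S'_r$ | $S''_r$ | $O_\tau$ |
|---|---|---|---|---|---|
| Value | $a$ | $b$ | $z_r$ | $z_r-u$ | $b+\sum_rc^\tau_r(z_r-b)$ |

Setting every parameter to $1$ gives the constant function $1$.

*Step 3: the minimizer.* Suppose both labels occur in each of $S_{\rm a},S_{\rm b},S'_r,S''_r$. Let $\zeta$ be the label of the leftmost point of $S_{\rm a}$. Its residual vanishes exactly when $\zeta a\ge1$, as do those of all points of $S_{\rm a}$ labeled $\zeta$. The first point labeled $-\zeta$ then has residual $1+\zeta a$, which forces $a=\zeta$.

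The next site forces $b$ to be the mean label in $S_{\rm b}$. Hence $u$ has sign $\zeta$, and $|u|=A(1-\zeta b)$.

Each $z_r$ now minimizes a strictly convex $C^1$ function, the sum of squared residuals in $S_r$. Let $n'_r$ count the labels $-\zeta$ in $S'_r$, and let $n''_r$ count the labels $\zeta$ in $S''_r$. On the interval $1\le\zeta z_r\le|u|-1$, this function equals
$$
n'_r(1+\zeta z_r)^2+n''_r(1-\zeta z_r+|u|)^2 .
$$
Its minimizer is therefore given by
$$
\zeta z_r=(|u|+2)\hat\sigma_r-1,\qquad\hat\sigma_r=\frac{n''_r}{n'_r+n''_r},\tag{2}
$$
provided that this value lies in the interior of that interval.

*Step 4: the output.* Put $q=1-p$ if $\zeta=s$, and $q=p$ otherwise. As $m\to\infty$, the supposition of Step 3 holds with probability tending to one, and
$$
\hat\sigma_r-\sigma_r(q)\to0,\qquad(1-\zeta b)-2(1-q)\to0
$$
in probability. These statements are uniform in $p\in I$ and do not involve $A$. So there is $\eta>0$, independent of $A$ and $p$, such that with probability tending to one, $|u|\ge A\eta$ and $\eta\le\hat\sigma_r\le1-\eta$ for all $r$.

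For large $A$, formula (2) then applies and gives $|z_r-u\hat\sigma_r|\le1$. Consequently
$$
\Big|\frac{Z_\tau}{|u|}-\zeta\sum_rc^\tau_r\hat\sigma_r\Big|\le\frac{1+2\sum_r|c_r^\tau|}{A\eta}.
$$
By (1), $|s\zeta H_\tau(q)-h_\tau(p)|\le1/T$ for either value of $\zeta$. Choose $A$ large and then $m_k$ large. For all $m\ge m_k$ and $p\in I$, with probability at least $1-2^{-k}$,
$$
\Big|\frac{sZ_\tau}{|u|}-h_\tau(p)\Big|\le\frac2T\qquad\text{for all }\tau .
$$

At most five indices have $|h_\tau(p)|\le2/T$. The fraction of indices with $h_\tau(p)<0$ is within $1/T$ of $F_k(p)$. The expression in the lemma is thus at most $|F_k(p)-F(p)|+O(2^{-k})$ once $p\in I$, which holds for all large $k$. ∎

### A.2 A tree with staggered scales

Put $M_k=2^{k+1}m_k$. In the template $\mathcal T_k$, split each output region into $2^k$ *parts* of equal mass, numbered $e=1,\dots,2^k$. Choose positive integers $d_{k,1}<\dots<d_{k,2^k}$ such that:

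- all parts and sites are unions of cylinders of depth $d_{k,1}$, on which all members of $W$ are constant;
- $2^{d_{k,e+1}-d_{k,e}}>M_{k+1}^2$ for each $e<2^k$.

The only *cell* of generation $0$ is $X$. Each cell $v$ of generation $k$ is a cylinder, and we place a copy of $\mathcal T_k$ on it. Write $W_v$ for its function space, extended by zero outside $v$. Cut every part numbered $e$ into cylinders of mass $2^{-d_{k,e}}\mu(v)$. Cut the sites into cylinders of mass $2^{-2d_{k,2^k}}\mu(v)$. These cylinders are the *children* of $v$ and are cells of generation $k+1$.

Let $v_0\supset v_1\supset\cdots$ be the cells containing $x_0$. At sample size $n$, the *active cell* is the last $v_k$ with $n\mu(v_k)\ge1$. Its generation is at most $\log_2n$. It is also at least a deterministic number $k_n\to\infty$, because each generation is finite.

If $x_0$ lies in the output region $O_\tau$ of the active cell, let $Z=Z_\tau$, computed from the training points in that cell. Otherwise let $Z=0$.

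Put $G_n=3\lceil\log_2(n+1)\rceil$. Call the data *good* if:

1. $Z\ne0$;
2. the child of the active cell that contains $x_0$ contains no training point;
3. each child in a site of the active cell contains at most one training point;
4. the points $x_0,\dots,x_n$ lie in distinct cells of generation $G_n$.

**Lemma 2.** *For every target and every $p\in(0,\frac12)$, the data are good with probability tending to one, and $\Pr(f^*(x_0)Z<0)\to F(p)$.*

**Proof.** Let $E_k$ be the event that $x_0$ lies in an output region of $v_k$ and
$$
n\mu(v_k)\ge M_k,\qquad n\mu(v_{k+1})\le1/M_{k+1}.
$$
On $E_k$ the active cell is $v_k$, so these events are disjoint. If none occurs, then for some $j\ge k_n$, either $x_0$ lies in a site of $v_j$ or $n\mu(v_j)\in(1/M_j,M_j)$.

The first alternative has probability at most $2^{-j-1}$. For the second, condition on $v_{j-1}$. By the spacing of the depths, at most one part number gives a child mass in that window. The probability is therefore at most $2^{-(j-1)}+2^{-j}$, where the last term accounts for the sites of $v_{j-1}$. Summing over $j\ge k_n$ gives $\Pr(\bigcup_kE_k)\ge1-8\cdot2^{-k_n}\to1$.

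Condition on $E_k$ and on $v_k=v$. Within the output regions of $v$, the event $E_k$ depends only on the part number. Hence $\tau$ is uniform, and it is independent of the training data. For large $n$, the target is constant on $v$.

The number of training points in $v$ is binomial with mean at least $M_k$. By Chebyshev's inequality, it is at least $m_k$ with probability at least $1-4/M_k$. Given their number, these points are i.i.d. uniform on $v$. Since $k\ge k_n\to\infty$, Lemma 1 gives $\Pr(Z=0)\to0$ and $\Pr(f^*(x_0)Z<0)\to F(p)$.

Under the same conditioning, condition 2 fails with probability at most $1/M_{k+1}$. The expected number of pairs violating condition 3 is at most
$$
\big(n\mu(v)2^{-d_{k,2^k}}\big)^2\le M_{k+1}^{-2}.
$$
Finally, condition 4 fails with unconditional probability at most $(n+1)^22^{-G_n}\to0$. ∎

### A.3 The kernel

We list *blocks* $\Phi_1,\Phi_2,\dots$, each a finite vector of locally constant features. The block $\Phi_1$ is the constant $1$, and we assign it generation $-1$. We then go through the generations in order, and through the cells of each generation. A cell $v$ contributes the following consecutive blocks, which have the same generation as $v$.

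1. First comes one block containing a basis of $W_v$ and the indicators of all children in output regions. We rescale it so that its Euclidean norm is at most $1$ everywhere.
2. Then come the sites, in *reverse* order. A pooled site gives one block, containing the indicators of its children. A ranked site gives one block for each child's indicator, from right to left.

Call weights $(\varepsilon_j)$ *admissible* if $\varepsilon_1=1$ and $0<\varepsilon_{j+1}\le\varepsilon_j/2$. For admissible weights define
$$
K^0(x,x')=\sum_j\varepsilon_j\langle\Phi_j(x),\Phi_j(x')\rangle,\qquad D(x)=\sqrt{K^0(x,x)},\qquad K(x,x')=\frac{K^0(x,x')}{D(x)D(x')}.
$$
We have $1\le D\le\sqrt2$ on $X$. The kernel is strictly positive definite on $X$, since the features include a nonzero multiple of the indicator of every cell.

Write $f_\theta=\sum_j\langle\theta_j,\Phi_j\rangle$. Let $C=\{0\}$ for KR and $C=[0,\infty)$ for the SVM. The interpolant for $K$ is $\hat f_n=f_\theta/D$, where $\theta$ solves
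$$
\min\sum_j\frac{|\theta_j|^2}{\varepsilon_j}\quad\text{subject to}\quad y_if_\theta(x_i)-D(x_i)\in C\quad(1\le i\le n).\tag{3}
$$

The *pattern* of the data consists of the labels and the generation-$G_n$ cells of $x_0,\dots,x_n$. For each $n$ there are finitely many patterns. The pattern determines whether the data are good, and for good data it determines the active cell and $Z$.

**Lemma 3.** *Fix $n$ and a good pattern whose active cell has generation $k$. There is $\rho>0$ with the following property. If the weights are admissible and $\varepsilon_j\le\rho\,\varepsilon_{j-1}$ for every block $j$ of generation at least $k$, then $Z\hat f_n(x_0)>0$ for all data with this pattern.*

We use the following consequence of Hoffman's (1952) error bound. For each matrix $L$ there is a constant $H$ such that any two nonempty polyhedra $\{\theta:L\theta\le c\}$ and $\{\theta:L\theta\le c'\}$ are at Hausdorff distance at most $H|c-c'|$.

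**Proof.** Suppose the conclusion fails along a sequence of weights and data with $\rho\to0$. All limits below are along this sequence. Let $v$ be the active cell. Let $j_0$ be the last block of generation $k-1$, and $J$ the last block of generation $G_n-1\ge k$. The values $\Phi_j(x_i)$ for $j\le J$ are fixed by the pattern.

*Step 1: reduction to finitely many blocks.* By condition 4, problem (3) has a feasible point supported on the first $J$ blocks, with bounded coefficients. Its optimal value is thus $O(1/\varepsilon_J)$. Since $\sum_{j>J}\varepsilon_j\le2\rho\varepsilon_J$, the Cauchy–Schwarz inequality gives
$$
\sup_{x\in X}\Big|\sum_{j>J}\langle\theta_j,\Phi_j(x)\rangle\Big|=O(\sqrt\rho)\to0 .
$$
Hold these tail coefficients fixed. From now on $\theta$ denotes the first $J$ blocks of the solution. It minimizes $\sum_{j\le J}|\theta_j|^2/\varepsilon_j$ over
$$
Q(\beta)=\{\theta':\ y_if_{\theta'}(x_i)-\beta_i\in C\text{ for all }i\},
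$$
where $\beta_i=D(x_i)+o(1)$.

Pass to a subsequence with $\beta\to\bar\beta$. Blocks up to $j_0$ are constant on $v$, and the later blocks have total weight at most $2\rho$. Hence $\bar\beta_i$ has one common value $\beta_*\ge1$ for all $x_i\in v$.

*Step 2: the lexicographic limit.* Put $Q_J=Q(\bar\beta)$, which is nonempty by condition 4. For $j=J,J-1,\dots,j_0+1$, the projection of $Q_j$ onto block $j$ is a nonempty polyhedron. Let $\bar\theta_j$ be its unique element of least norm, and put
$$
Q_{j-1}=\{\theta'\in Q_j:\theta'_j=\bar\theta_j\}.
$$

We show by downward induction that $\theta_j\to\bar\theta_j$ for $j>j_0$. Suppose this holds for all blocks after $j$. The polyhedron
$$
Q'_j=\{\theta'\in Q(\beta):\theta'_l=\theta_l\text{ for all }l>j\}
$$
contains $\theta$. By Hoffman's bound, its Hausdorff distance from $Q_j$ tends to zero. Fix $\theta^*\in Q_{j-1}$ and choose $\theta'\in Q'_j$ with $\theta'\to\theta^*$. Optimality of $\theta$ gives
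$$
|\theta_j|^2\le|\theta'_j|^2+\rho\sum_{l<j}|\theta'_l|^2\longrightarrow|\bar\theta_j|^2 .
$$
Thus $\theta_j$ is bounded. Each of its limit points lies in the projection of $Q_j$ and has norm at most $|\bar\theta_j|$, so it equals $\bar\theta_j$. This completes the induction. One more application of Hoffman's bound gives
$$
\operatorname{dist}(\theta,Q_{j_0})\to0.\tag{4}
$$

*Step 3: the value at the test point.* Let $\theta^*\in Q_{j_0}$. By construction, it minimizes the list $(|\theta'_J|,\dots,|\theta'_{j_0+1}|)$ lexicographically over $\theta'\in Q(\bar\beta)$. We claim that $f_{\theta^*}(x_0)=\beta_*Z$.

If a child $c$ of $v$ contains at most one training point, then all blocks contributed by $c$ and its descendants have zero coefficients. Otherwise we could set them to zero and restore the value at the training point, if there is one, using $\mathbf 1_c$. That feature belongs to an earlier block, so the list would decrease. If $c$ contains no training point, the coefficient of $\mathbf 1_c$ also vanishes, by minimality.

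Let $g\in W_v$ be the combined contribution on $v$ of the basis of $W_v$ and of the blocks up to $j_0$, which are constant there. By condition 2, $f_{\theta^*}(x_0)=g(x_0)$. By condition 3 and minimality, the indicator of a site child containing $x_i$ has a coefficient of absolute value $\beta_*\operatorname{res}_i(g/\beta_*)$.

Now take any $g'\in W_v$ and modify $\theta^*$ in three ways.

- Add $g'-g$ using the basis of $W_v$.
- Cancel this change on the output regions using the indicators of their children.
- Give each site child's indicator the feasible coefficient of least absolute value.

The result is feasible and differs from $\theta^*$ only in the blocks of $v$. Read the norms of the site blocks of $v$ from last to first. They are $\beta_*$ times the list of the local problem for $g'/\beta_*$, with zeros inserted for empty children of ranked sites. The first block of $v$ is compared only after all of these.

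Minimality of $\theta^*$ therefore implies that $g/\beta_*$ solves the local problem. Hence $g(x_0)=\beta_*Z$, as claimed.

By (4) and Step 1, $D(x_0)\hat f_n(x_0)\to\beta_*Z$. Since $Z\ne0$, this contradicts the choice of the sequence. ∎

**Choice of weights.** Since $k_n\to\infty$, generation $k$ can be active for only finitely many $n$. Let $\rho_k$ be the minimum of $1/2$ and the constants of Lemma 3 for all good patterns with active generation at most $k$. This is a minimum of finitely many positive numbers, and it is nonincreasing in $k$.

Give the blocks of generation $k$ the weights $t_k,t_k\rho_k,t_k\rho_k^2,\dots$, where $t_k>0$ is at most $\rho_k$ times the last weight of generation $k-1$. Then
$$
Z\hat f_n(x_0)>0\quad\text{for all good data, at every }n.\tag{5}
$$

We can write
$$
K^0=1+\sum_{k\ge0}t_k\Delta_k,\qquad K^0_{<k}=1+\sum_{l<k}t_l\Delta_l ,
$$
where the kernels $\Delta_k$ do not depend on the numbers $t_l$. We choose the $t_k$ successively and may take each as small as we wish. The further upper bounds imposed below depend on neither $p$ nor the target.

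### A.4 Proof of the three clauses

***Clauses (a) and (b): existence.*** Lemma 2 and (5) give $\mathcal R_n(p)\to F(p)$ for every target and every $p\in(0,\frac12)$.

***Clause (a): converse.*** Conditioning on $(\xi_1,\dots,\xi_n)$ shows that $\mathcal R_n$ is a polynomial in $p$ with values in $[0,1]$. Its pointwise limit on $(0,\frac12)$ therefore lies in $\mathcal B$.

***Clause (b): converse.*** For a linear rule put $w_i=a_if^*(x_i)f^*(x_0)$. Then
$$
f^*(x_0)\hat f_n(x_0)=\sum_iw_i\xi_i,\tag{6}
$$
and $w$ is independent of $\xi$. We have $\Pr(\sum_iw_i\le0)\le2\mathcal R_n(0)\to0$. When $\sum_iw_i>0$, the conditional error given $w$ is the vote curve of $w/\sum_iw_i$. There are only finitely many vote curves with $n$ voters. Hence $\mathcal R_n$ is uniformly within $o(1)$ of a finite convex combination of vote curves, and its limit lies in $\mathcal V$.

***Clause (c): smoothness.*** Distinct cylinders of one depth are separated by gaps, so every feature extends to a function in $C_c^\infty(\mathbb R)$. We extend $\Phi_1$ as the constant $1$ instead. Require $t_k\|\Delta_k\|_{C^k(\mathbb R^2)}\le2^{-k}$. Then $K^0$ is a smooth positive semidefinite kernel on $\mathbb R$ with diagonal at least $1$. It follows that $K$ is smooth and positive semidefinite too.

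***Clause (c): targets lie in the RKHS.*** We must show that $f^*D$ lies in the RKHS of $K^0$ on $X$. Put $D_k(x)=K^0_{<k}(x,x)^{1/2}$. Each $f^*D_k$ is locally constant, and hence lies in that space.

For large $k$, the function $f^*(D_{k+1}-D_k)$ is constant on cells of generation $k+1$ and is bounded by $t_k$. Expanding it in the indicators of these cells bounds its norm by $C_k\sqrt{t_k}$, where $C_k$ depends on neither $f^*$ nor the $t_l$. Require $C_k\sqrt{t_k}\le2^{-k}$. Then $f^*D_k$ converges in norm, and its limit is $f^*D$.

***Clause (c): clean labels.*** At $p=0$ the target is feasible for both methods, so $\|\hat f_n\|_{\mathcal H}\le\|f^*\|_{\mathcal H}$. This ball of functions is equicontinuous. There is thus a depth $d$ such that, on each cylinder of depth $d$, the target is constant and $\hat f_n$ varies by less than $1$. Once all these cylinders contain a training point, the classifier is correct on all of $X$. This event has probability tending to one.

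***Clause (c): positive ridge.*** The ridge predictor is $\sum_ia_iy_i$, where $a$ minimizes
$$
\Big\|K(x_0,\cdot)-\sum_ia_iK(x_i,\cdot)\Big\|_{\mathcal H}^2+\delta|a|^2 .
$$
Let $s_n\le1$ be the minimum. Taking $a$ uniform on the training points in a small cylinder around $x_0$ shows that $s_n\to0$ almost surely. Bounding bias and variance separately gives
$$
\mathbb E\big(\hat f_n(x_0)-(1-2p)f^*(x_0)\big)^2\le\big(\|f^*\|_{\mathcal H}^2+\delta^{-1}\big)\,\mathbb E s_n\to0 .
$$
Since $1-2p>0$, the classification error tends to zero. ∎

## Appendix B. Proof of Theorem 2: The Largest Error of a Linear Rule

***Clause (a).*** Let $\xi'_i=1-2B_i$, with $B_i$ i.i.d. Bernoulli$(r)$. For any real vector $u$,
$$
\sum_iu_i\xi'_i=(1-2r)\sum_iu_i-2\sum_iu_i(B_i-r).
$$
With probability at least $\gamma(r)$, this is at most $(1-2r)\sum_iu_i$. The loss $\ell$ is nonincreasing and depends only on the sign, so
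$$
\mathbb E\,\ell\Big(\sum_iu_i\xi'_i\Big)\ge\gamma(r)\,\ell\Big(\sum_iu_i\Big).\tag{7}
$$

If $\xi_i$ has flip probability $p$ and is independent of $\xi'_i$, then $\xi_i\xi'_i$ has flip probability $q$. Apply (7) with $u_i=w_i\xi_i$, where $w$ is as in (6), and take expectations. This gives the lower bound. Applying (7) to $-u$ and using $\ell(-t)=1-\ell(t)$ gives the upper bound.

***Clause (b).*** Inequality (7) with $r=p$ and $u=-w$ gives $V_w(p)\le1-\gamma(p)$. This bound passes to mixtures and limits.

Conversely, fix $u\in\mathbb R^N$. Form a vote with weights $Mu_1,\dots,Mu_N$, and spread the remaining weight $1-M\sum_iu_i$ evenly over $k$ further voters. Write $\xi_i=1-2B_i$. As $k\to\infty$, the weighted sum converges in probability to
$$
1-2p-2M\sum_iu_i(B_i-p).
$$
For large $M$ this is negative whenever $\sum_iu_i(B_i-p)>0$. Hence
$$
\sup_wV_w(p)\ge1-\Pr\Big(\sum_i(-u_i)(B_i-p)\ge0\Big).
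$$
Taking the supremum over $u$ proves the clause.

***Clause (c).*** The vector $u=(1)$ gives $\gamma(r)\le r$.

For $r=1/k$ we use the classical partition argument. Give each index an independent uniform color from $\{1,\dots,k\}$. The $k$ sums $\sum_iu_i(\mathbf 1\{i\text{ has color }c\}-1/k)$ add to zero, so at least one is nonnegative. Each has the law of $\sum_iu_i(B_i-r)$. Therefore $\gamma(1/k)\ge1/k$.

For general $r$ we use the fourth moment method. Let $S=\sum_iu_i(B_i-r)$ with $u\ne0$. A Bernoulli$(r)$ variable has kurtosis $\frac1r+\frac1{1-r}-3\le\frac1r$, so
$$
\mathbb ES^4\le\max\{3,1/r\}\,(\mathbb ES^2)^2\le\frac3{2r}(\mathbb ES^2)^2 .
$$
Hölder's inequality gives $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$. Since $S$ is centered,
$$
(\mathbb E|S|)^2=4(\mathbb ES_+)^2\le4\,\mathbb ES^2\,\Pr(S>0).
$$
Together these give $\Pr(S>0)\ge r/6$. ∎

## Appendix C. Proof of Theorem 3: Gaussian Kernels and Powerlaw Spectra

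We use the kernel $K$ of Appendix A, with two further smallness requirements on the $t_k$.

***Clause (a).*** Let $v$ be a cell of generation $k$. On $v\times v$, the kernel $K^0_{<k}$ equals a constant $\kappa_v\ge1$. The kernel $\Delta_k$ vanishes outside the union of these squares. On $v\times v$ it is a matrix indexed by the children of $v$. This matrix is positive definite, because a multiple of each child's indicator is a feature.

Inductively, $K^0_{<k}$ is pointwise positive, and so is $K^0_{<k+1}$ when $t_k$ is small. Taking logarithms pointwise, the difference $\log K^0_{<k+1}-\log K^0_{<k}$ vanishes outside the squares. On $v\times v$ it equals
$$
\log\Big(1+\frac{t_k\Delta_k}{\kappa_v}\Big)=\frac{t_k}{\kappa_v}\big(\Delta_k+O(t_k)\big).
$$
Take $t_k$ small enough that these finitely many matrices are positive definite and have entries at most $2^{-k}$ in absolute value.

Summing over $k$ shows that $\log K^0$ is a continuous positive semidefinite kernel on $X$. Hence $\log K^0(x,x')=2\langle\Psi(x),\Psi(x')\rangle$ for a continuous map $\Psi:X\to\ell^2$, and
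$$
K(x,x')=\exp\big(-\|\Psi(x)-\Psi(x')\|^2\big).
$$
Strict positive definiteness makes $\Psi$ injective, so it is a homeomorphism onto its compact image. Learning with the Gaussian kernel under the image of $\mu$ is therefore the same problem as learning with $K$ under $\mu$.

***Clause (b).*** Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(\mu)$, and let $N_k$ be the number of cells of generation $k$. The part of $K$ coming from $K^0_{<k}$ has rank at most $N_k$. The remainder is positive semidefinite with trace at most $2t_k$. Thus $\nu_i\le2t_k$ for $i>N_k$. Requiring $t_k\le2^{-N_{k+1}}$ gives $\nu_i\le2^{1-i}$, so $\sum_i\nu_i^{1/\alpha}<\infty$.

The cylinders with prefixes $1^{s-1}0$, for $s\ge1$, partition $X$ apart from one point. Split the $s$th into $2^{s^2}$ equal cylinders, and list all the resulting cylinders in order of $s$ as $A_1,A_2,\dots$ If $A_m$ comes from a group $s\ge2$, then $m>2^{(s-1)^2}$. Since $\alpha>1$,
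$$
\frac{m^{-\alpha}}{\mu(A_m)}\le2^{\,s+s^2-\alpha(s-1)^2}\longrightarrow0 .
$$
On each $A_m\times A_m$, place a copy of $K$ multiplied by $c\,m^{-\alpha}/\mu(A_m)$, where $c>0$. Set the kernel to zero elsewhere. The multipliers tend to zero, so this kernel is continuous on $X\times X$. Its sample kernel matrices are almost surely invertible.

Its eigenvalues are the numbers $c\,m^{-\alpha}\nu_i$. By dominated convergence, the number of eigenvalues that are at least $\lambda$ equals
$$
\sum_i\big\lfloor(c\nu_i/\lambda)^{1/\alpha}\big\rfloor=(1+o(1))\,\lambda^{-1/\alpha}\,c^{1/\alpha}\sum_i\nu_i^{1/\alpha}\qquad(\lambda\to0).
$$
The choice $c=(\sum_i\nu_i^{1/\alpha})^{-\alpha}$ gives $i^\alpha\lambda_i\to1$.

Both interpolation problems split into independent problems on the sets $A_m$, and neither changes when a kernel is multiplied by a positive constant. The restriction of a target to $A_m$ is again a target, and the number of training points in $A_m$ tends to infinity. By Theorem 1, the error conditional on $x_0\in A_m$ tends to $F(p)$ for $p\in(0,\frac12)$, and to $0$ for $p=0$. Summing over $m$ by dominated convergence proves the clause. ∎
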